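# Joint worst case of the conjunctive and disjunctive decompositions of D-S Theory: a sharp trade-off between focal points and dual focal points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dempster-Shafer Theory (DST), the conjunctive decomposition of a mass function is carried by its *focal points*, and the disjunctive decomposition by its *dual focal points*. Either family can be exponentially large, but in the standard examples one is large when the other is small. We determine how large they can be together. Consider a mass function having both decompositions, with at most $n$ states and at most $k$ focal sets other than the empty set and the frame. Let $N=\max(n,k)$ and $\ell=\min(n,k)$. For $\ell\le N\le 2\ell-2$, we prove that the largest possible product of the sizes of the two families is $2^N+\Theta(\ell\,2^\ell)$. For $N\ge 2\ell$, there is no trade-off. When $n=k$ is large enough, the maximum is exactly $(n+2)2^n$, and it is attained only by the quasi-Bayesian structure on all singletons and by its dual. As a consequence, when $k\le n$, at least one of the two decompositions can be computed exactly in $O(n^{5/2}2^{n/2})$ operations, about the square root of the cost of the Fast Möbius Transform.

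## 1. Introduction

Dempster-Shafer Theory [1] represents a state of belief by masses placed on subsets of a frame $\Omega$. The subsets that receive mass are the *focal sets*. The same belief can also be written as a combination of elementary pieces of evidence, in two ways. The conjunctive decomposition [2] is the basis of the Cautious rule, and the disjunctive decomposition is the basis of the Bold rule [3].

Both decompositions can be obtained with the Fast Möbius Transform (FMT) [4] in $O(|\Omega|\,2^{|\Omega|})$ operations, whatever the evidence. Chaveroche, Davoine and Cherfaoui [5] showed that one only needs the intersections of focal sets (*focal points*) for the first decomposition, and their unions (*dual focal points*) for the second. Their later work [6, 7] and the lattice transforms of Björklund et al. [8] reduce the cost per point. What remains is the number of points.

In its treatment of the disjunctive case, [5] makes a remark that motivates this paper. If the focal sets are the singletons, there are almost no focal points, but every subset is a dual focal point. If they are the complements of the singletons, the situation is reversed. So the easiest input for one decomposition is the hardest for the other. Is this a feature of these two examples, or a general law? In other words, *how hard can a single mass function be for both decompositions?*

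Each family has been studied separately under other names. Focal points correspond to the concepts of a formal context [9] and to the maximal bicliques of a bipartite graph. With $n$ states and $k$ sets, there are at most $2^{\min(n,k)}$ concepts. Refinements and stability results can be found in [10, 11, 12]. Dual focal points correspond to the same objects for the complementary relation, so our question is of Nordhaus–Gaddum type [13]. The closest work we know is that of Bal, Cutler and Pebody [14] on the numbers of cliques of a graph and of its complement. There, a clique and an independent set share at most one vertex. No such restriction holds for our objects. We know of no earlier bound on their joint number other than the product of the separate bounds, about $4^{\min(n,k)}$.

Here, we answer the question. Let $\Pi(n,k)$ be the largest product of the numbers of focal points and dual focal points, over mass functions having both decompositions, at most $n$ states, and at most $k$ focal sets other than $\emptyset$ and $\Omega$. Let $N=\max(n,k)$ and $\ell=\min(n,k)\ge2$. We prove the following.

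- We always have $\Pi(n,k)\le 2^N+43N2^\ell$, and the constant $43$ can be replaced by $1+o(1)$ as $N\to\infty$.
- For $N\le2\ell-2$, we have $\Pi(n,k)\ge 2^N+(\ell+1)2^\ell$. For $N\ge2\ell$, we have $\Pi(n,k)\ge 4^\ell$. So the trade-off disappears when one parameter reaches twice the other.
- For $N$ large enough, $\Pi(N,N)=(N+2)2^N$. The two examples of [5] are the only extremal structures.

Our starting point is a standard fact of communication complexity [15]: an all-one and an all-zero submatrix cannot share both a row and a column. We combine it with entropy estimates, in the tradition of work on pairs of nearly disjoint set families [16].

Section 2 gives the definitions. Section 3 proves the three statements above. Section 4 applies them to the size and the computation of the decompositions. Section 5 concludes.

## 2. Preliminary definitions

Logarithms are in base 2. Throughout, $m$ is a mass function on a finite frame $\Omega$, and $\mathcal F$ is its family of focal sets. We assume that $\emptyset,\Omega\in\mathcal F$, which is the condition for both decompositions to exist. The other focal sets are called *proper*.

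### 2.1. Decompositions and focal points

**Definition 2.1.1** (*Weight functions*). The commonality function is $q(A)=\sum_{B\supseteq A}m(B)$. The conjunctive weight function is
$$w(A)=\prod_{B\supseteq A}q(B)^{(-1)^{|B\setminus A|+1}}.\tag{1}$$
The disjunctive weight function is $v(A)=\overline w(\Omega\setminus A)$, where $\overline w$ is the conjunctive weight function of $\overline m(A)=m(\Omega\setminus A)$.

**Definition 2.1.2** (*Focal points*). The set $\mathring{\mathcal F}$ of focal points consists of the intersections of nonempty subfamilies of $\mathcal F$. The dual focal points are the unions of nonempty subfamilies of $\mathcal F$. We write $P(m)$ and $D(m)$ for the numbers of focal points and of dual focal points.

It is proved in [5] that $w=1$ outside $\mathring{\mathcal F}$, and that
$$\forall A\in\mathring{\mathcal F},\qquad q(A)^{-1}=\prod_{B\in\mathring{\mathcal F},\,B\supseteq A}w(B).\tag{2}$$
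Replacing $m$ by $\overline m$ gives the dual statements and exchanges $P$ and $D$.

**Definition 2.1.3** (*Joint worst case*). For $n,k\ge2$, we let $\Pi(n,k)$ be the maximum of $P(m)D(m)$ over mass functions with at most $n$ states and at most $k$ proper focal sets. We always write $N=\max(n,k)$ and $\ell=\min(n,k)$.

### 2.2. Rectangles

**Definition 2.2.1** (*Maximal rectangle*). Let $M$ be a 0-1 matrix with $k$ rows and a set $\Omega$ of $n$ columns. A *1-rectangle* is a pair $(I,X)$, formed of a set of rows and a set of columns, on which $M$ is identically 1. Either side may be empty. It is *maximal* if no row or column can be added. We define *0-rectangles* $(J,Y)$ likewise. The numbers of maximal 1-rectangles and 0-rectangles are denoted by $\alpha$ and $\beta$.

Each side of a maximal rectangle determines the other, so $\alpha,\beta\le2^\ell$. Both numbers are unchanged by transposing $M$ or by repeating a row or a column. They are exchanged by complementing $M$.

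For a column $\omega$, let $R(\omega)$ be the set of rows in which it has a 1, and let $d(\omega)=|R(\omega)|$. For maximal rectangles,
$$\omega\in X\iff I\subseteq R(\omega),\qquad\qquad \omega\in Y\iff J\cap R(\omega)=\emptyset.\tag{3}$$

**Property 2.2.1** (*Matrix form*). Read the rows of $M$ as subsets of $\Omega$, and let $\mathcal F$ consist of these subsets together with $\emptyset$ and $\Omega$. Then
$$\alpha\le P(m)\le\alpha+1,\qquad \beta\le D(m)\le\beta+1.$$

Indeed, the sides $X$ are the intersections of rows, the empty intersection being $\Omega$. The only focal point that may be missing is $\emptyset$. Likewise, the sides $Y$ are the complements of the unions of rows.

By repeating rows and columns, every mass function in Definition 2.1.3 that has a proper focal set arises from a matrix of size exactly $k\times n$. The others have $P=D=2$. Thus, over all such matrices,
$$\max\alpha\beta\ \le\ \Pi(n,k)\ \le\ \max\,(\alpha+1)(\beta+1)\ \le\ \max\alpha\beta+3\cdot2^\ell.\tag{4}$$

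**Definition 2.2.2** (*Frequencies*). Let $X$ and $Y$ be the column sides of a uniformly random maximal 1-rectangle and of a uniformly random maximal 0-rectangle. We set
$$p_\omega=\Pr[\omega\in X],\qquad p'_\omega=\Pr[\omega\in Y],\qquad \varepsilon=\frac{2^k}{\alpha\beta}.$$

Let $h$ be the binary entropy function. We use two standard facts [17].

- *Subadditivity.* If $Z$ is uniform in a family $\mathcal Z\subseteq2^\Omega$ and $\Omega$ is partitioned into blocks, then $\log|\mathcal Z|$ is at most the sum of the entropies of the traces of $Z$ on the blocks. In particular, $\log|\mathcal Z|\le\sum_\omega h(\Pr[\omega\in Z])$.
- *Pinsker's inequality.* If a distribution on four outcomes gives one of them a probability outside $[\frac14-\xi,\frac14+\xi]$, then its entropy is at most $2-\xi^2$.

## 3. Trade-off between focal points and dual focal points

We first prove a bound valid for all sizes, by looking at one column at a time. Looking at two columns at a time then gives the constant in the second-order term. Finally, the near-equality case of that argument yields the exact maximum for large square matrices.

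### 3.1. A bound for all sizes

**Lemma 3.1.1** (*One column*). *For every column $\omega$, we have $p_\omega p'_\omega\le\varepsilon$.*

**Proof.** By (3), at most $2^{d(\omega)}$ maximal 1-rectangles contain $\omega$, and at most $2^{k-d(\omega)}$ maximal 0-rectangles do. ∎

**Theorem 3.1.1** (*Trade-off theorem*). *Every $k\times n$ 0-1 matrix satisfies $\alpha\beta\le2^n+40\,n2^k$. Consequently,*
$$\Pi(n,k)\le 2^N+43\,N2^\ell .$$

**Proof.** If $n\varepsilon\ge1/40$, then $\alpha\beta\le40n2^k$. So assume $n\varepsilon<1/40$. Partition the columns into
$$C=\{\omega: p'_\omega>1/20\},\qquad C'=\{\omega\notin C: p_\omega>1/20\},\qquad E=\Omega\setminus(C\cup C').$$
Let $x=\Pr[X\cap C\ne\emptyset]$ and $y=\Pr[Y\cap C'\neq\emptyset]$. Lemma 3.1.1 gives $x\le20\varepsilon|C|$ and $y\le20\varepsilon|C'|$. Hence $x+y\le20n\varepsilon<1/2$.

Among the $(1-x)\alpha$ sides $X$ that avoid $C$, each column of $E$ has frequency at most $1/10$. Since $h(1/10)<1/2$, subadditivity gives
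$$(1-x)\alpha\le2^{|C'|+|E|/2}.$$
In the same way, $(1-y)\beta\le2^{|C|+|E|/2}$. Multiplying, we get $(1-20n\varepsilon)\alpha\beta\le2^n$, that is, $\alpha\beta\le2^n+20n2^k$.

For the second claim, transpose if necessary so that there are $N$ columns, and use (4). ∎

**Example 3.1.1** (*Singletons and some of their complements*). Take $\ell$ states. As proper focal sets, take all singletons and the complements of $t$ of them, where $t\le\ell-2$. There are $N=\ell+t$ such sets.

Every subset is a union, so $\beta=2^\ell$. The intersections are the $2^t$ intersections of complements, each of size at least 2, together with the $\ell$ singletons and $\emptyset$. Hence
$$\alpha\beta=(2^t+\ell+1)\,2^\ell=2^N+(\ell+1)2^\ell .$$
If we take instead all $\ell$ complements, then $\alpha=\beta=2^\ell$. Transposition gives examples with the numbers of states and of focal sets exchanged.

**Corollary 3.1.1** (*Order of the joint worst case*). *If $N\le2\ell-2$, then $\Pi(n,k)=2^N+\Theta(\ell\,2^\ell)$. If $N\ge2\ell$, then $4^\ell\le\Pi(n,k)\le(2^\ell+1)^2$.*

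**Proof.** Combine Theorem 3.1.1, Example 3.1.1 and (4). ∎

**Example 3.1.2** (*From the quasi-Bayesian case to its dual*). Let $\Omega$ be the disjoint union of $S$ and $T$, with $|S|=s\ge2$ and $|T|=N-s$. Take the $N$ proper focal sets $\{\omega\}\cup T$ for $\omega\in S$, and $\Omega\setminus\{\tau\}$ for $\tau\in T$.

A focal point has an arbitrary trace on $T$, and its trace on $S$ is $S$, a singleton or $\emptyset$. The dual focal points are $\emptyset$, the sets $A\cup T$ with $\emptyset\ne A\subseteq S$, and the sets $\Omega\setminus\{\tau\}$. So
$$P=(s+2)\,2^{N-s},\qquad D=2^s+N-s.$$
For every $s\ge N/2$, the product has the optimal order $N2^N$. For $s=\lceil (N+\log N)/2\rceil$, both $P$ and $D$ are at least $\frac14\sqrt N\,2^{N/2}$.

### 3.2. The second-order term

In this subsection and the next, asymptotic notation refers to the number of columns tending to infinity. It is uniform over the matrices that satisfy the stated hypotheses.

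**Lemma 3.2.1** (*Two columns*). *Let $\omega,\omega'$ be columns with $d(\omega)\le d(\omega')$, and let $\delta=|R(\omega)\setminus R(\omega')|$.*

1. *At most $2^{d(\omega)}(1-2^{-\delta})$ maximal 1-rectangles contain $\omega$ but not $\omega'$.*
2. *At most $2^{k-d(\omega')-\delta}$ maximal 0-rectangles contain both.*

*Therefore*
$$\Pr[\omega\in X,\ \omega'\notin X]\cdot\Pr[\omega,\omega'\in Y]\le\varepsilon/4,\tag{5}$$
*and the left side is at most $3\varepsilon/16$ unless $d(\omega)=d(\omega')$ and $\delta=1$.*

**Proof.** We use (3). In the first case, $I$ is a subset of $R(\omega)$ that is not contained in $R(\omega')$. In the second, $J$ avoids $R(\omega)\cup R(\omega')$, which has $d(\omega')+\delta$ elements. The product of the two counts is at most
$$2^k\cdot2^{d(\omega)-d(\omega')}\cdot2^{-\delta}(1-2^{-\delta}).$$
The last factor is $1/4$ for $\delta=1$ and at most $3/16$ otherwise. ∎

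**Lemma 3.2.2** (*Links*). *Assume $\alpha\beta\ge2^n$ and $\varepsilon\le2/n$. Partition $\Omega$ into $C$ and $C'$ so that $p_\omega\le p'_\omega$ on $C$ and $p'_\omega\le p_\omega$ on $C'$. Let $x=\Pr[X\cap C\neq\emptyset]$ and $y=\Pr[Y\cap C'\ne\emptyset]$. Then*
$$(1-x)(1-y)\,\alpha\beta\le2^n.\tag{6}$$
*Moreover, there is a set of ordered pairs $(\omega',\omega)$ of columns of $C$, called links, with the following properties.*

1. *Different links have different second entries.*
2. *Every link satisfies $d(\omega)\le d(\omega')$ and $\left|\Pr[\omega,\omega'\in Y]-\tfrac14\right|\le n^{-1/4}$.*
3. *We have $x\le\sum_{\text{links}}\Pr[\omega\in X,\ \omega'\notin X]+o(n\varepsilon)$.*

*In particular, $x\le\varepsilon\,(|C|+o(n))$ and $y\le\varepsilon\,(|C'|+o(n))$.*

**Proof.** At most $2^{|C'|}$ sides $X$ avoid $C$, and at most $2^{|C|}$ sides $Y$ avoid $C'$. This gives (6).

Call a column *regular* if $\max(p_\omega,p'_\omega)\ge1/4$, and let $z$ be the number of irregular columns. Put $\eta=n\,h(4\varepsilon)$, so that $\eta=O(\log n)$. By Lemma 3.1.1, the smaller of the two frequencies of a column is always at most $\sqrt\varepsilon$, and it is at most $4\varepsilon$ if the column is regular. Thus, for large $n$,
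$$h(p_\omega)+h(p'_\omega)\le\begin{cases}1+h(4\varepsilon)&\text{if $\omega$ is regular,}\\ h(1/4)+h(\sqrt\varepsilon)\le0.9&\text{otherwise.}\end{cases}$$
Subadditivity gives $n\le\log(\alpha\beta)\le n+\eta-z/10$. Hence $z\le10\eta$.

List the regular columns of $C$ as $\omega_1,\omega_2,\dots$ by nonincreasing value of $d$. Declare $(\omega_{j-1},\omega_j)$ to be a link if it satisfies item 2, and call $j\ge2$ *bad* otherwise.

The pairs whose index $j$ has a given parity are disjoint. Apply subadditivity again, now using the bad pairs of that parity as blocks for $Y$. By Pinsker's inequality, each such block has entropy at most $2-n^{-1/2}$. If there are $g$ of them, we obtain $n\le n+\eta-g\,n^{-1/2}$. So there are at most $2\eta\sqrt n$ bad indices in all.

If $X$ meets $C$, then either it contains an irregular column of $C$, or there is a first $j$ with $\omega_j\in X$. The first event has probability at most
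$$z\sqrt\varepsilon\le10\,n\,h(4\varepsilon)\sqrt\varepsilon=o(n\varepsilon).$$
The index $j=1$ and the bad indices contribute at most $(1+2\eta\sqrt n)\,4\varepsilon=o(n\varepsilon)$. Every other index contributes at most $\Pr[\omega_j\in X,\ \omega_{j-1}\notin X]$. This proves item 3.

By (5) and item 2, each term of the sum is at most $(1+o(1))\varepsilon$, which gives the bound on $x$. Complementing $M$ gives the bound on $y$. ∎

**Theorem 3.2.1** (*Second-order term*). *As $N\to\infty$, uniformly in $\ell$,*
$$\Pi(n,k)\le2^N+(1+o(1))\,N2^\ell .$$

**Proof.** By transposition, we may assume that $n=N$ and $k=\ell$. By (4), it suffices to bound $\alpha\beta$. If $\alpha\beta\le 2^n+n2^k$, there is nothing to prove. Otherwise Lemma 3.2.2 applies and gives
$$2^n\ge(1-x-y)\,\alpha\beta\ge\alpha\beta-(1+o(1))\,n2^k.\qquad∎$$

Example 3.1.1 shows that the coefficient $N$ is asymptotically sharp when $N\sim\ell$. The next example shows that it is also sharp near the other end of the range.

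**Example 3.2.1** (*A self-complementary structure*). Let $N=2r$ and $\ell=r+e$, with $0\le e\le r$. Take rows $1,\dots,r,z_1,\dots,z_e$. Take $r$ columns $\omega_j$ with
$$R(\omega_j)=\{j,z_j\}\quad(j\le e),\qquad R(\omega_j)=\{j,z_1,\dots,z_e\}\quad(j>e),$$
and add their $r$ complementary columns $\overline\omega_j$. By symmetry, $\alpha=\beta$.

The row sides of the maximal 1-rectangles are the intersections of the sets $R(\omega)$. The sets $R(\overline\omega_j)$ generate $2^r$ intersections, with distinct traces on $\{1,\dots,r\}$. For each $j>e$, intersecting $R(\omega_j)$ with some of $R(\overline\omega_1),\dots,R(\overline\omega_e)$ gives $2^e$ sets with trace $\{j\}$. At most one of these was already counted. Hence $\alpha\ge2^r+(N-\ell)(2^e-1)$, and
$$\alpha\beta\ge2^N+2(N-\ell)(1-2^{-e})\,2^\ell .$$
When $e\to\infty$ and $e=o(\ell)$, the coefficient of $2^\ell$ is $(1-o(1))N$.

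### 3.3. The exact worst case

The following fact belongs to the known gap results for row spaces of Boolean matrices [18]. We include its short proof.

**Lemma 3.3.1** (*Gap*). *An $s\times s$ 0-1 matrix with $\beta>\frac34\,2^s$ is a permutation matrix.*

**Proof.** A column with no 1 belongs to every maximal 0-rectangle, which forces $\beta\le2^{s-1}$. Suppose that a column has at least two 1s. Counting row sides, at most $2^{s-2}$ maximal 0-rectangles contain it. Counting column sides, at most $2^{s-1}$ do not. Both cases contradict the hypothesis, so every column has exactly one 1. The same holds for rows. ∎

**Theorem 3.3.1** (*Extremality of the quasi-Bayesian case*). *There is an $N_0$ such that the following holds for all $N\ge N_0$. If $m$ has at most $N$ states and at most $N$ proper focal sets, then*
$$P(m)\,D(m)\le(N+2)\,2^N .$$
*Equality holds if and only if $|\Omega|=N$ and the proper focal sets are either the $N$ singletons or their $N$ complements.*

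**Proof.** The two stated structures give equality. Conversely, suppose that $PD\ge(N+2)2^N$. Represent $m$ by an $N\times N$ matrix $M$, repeating rows and columns if needed. Property 2.2.1 and $\alpha,\beta\le2^N$ give $\alpha\beta\ge(N-1)2^N$. So $\varepsilon\le1/(N-1)$, and Lemma 3.2.2 applies. We show that $M$ or its complement is a permutation matrix.

*Step 1: one of the two families is small.* By (6), we have $(1-x)(1-y)\le\varepsilon$. After complementing $M$ if necessary, we may assume that $x\ge1-\sqrt\varepsilon$. Since $x\le\varepsilon(|C|+o(N))$, it follows that $|C|=N-o(N)$. As $p_\omega\le\sqrt\varepsilon$ on $C$, subadditivity gives
$$\log\alpha\le|C'|+N\,h(\sqrt\varepsilon)=o(N),\qquad\text{and so}\qquad\log\beta=N-o(N).\tag{7}$$

*Step 2: almost all links are nearly extremal.* Call a link *tight* if the left side of (5) is at least $0.99\,\varepsilon/4$. Consider the sum in item 3 of Lemma 3.2.2. A tight link contributes at most $(1+o(1))\varepsilon$, and any other link contributes at most $(0.99+o(1))\varepsilon$. The sum is at least $1-o(1)$, it has at most $N$ terms, and $\varepsilon\le1/(N-1)$. Therefore there are $N-o(N)$ tight links.

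Let $(\omega',\omega)$ be tight. By Lemma 3.2.1, we have $\delta=1$ and $d(\omega)=d(\omega')=u+1$ for some integer $u\ge0$. The two counts of that lemma are at most $2^u$ and $2^{N-u-2}$, and their product is at least $0.99\cdot2^{N-2}$. So the family $\mathcal Y$ of maximal 0-rectangles containing both $\omega$ and $\omega'$ satisfies
$$0.99\cdot2^{N-u-2}\le|\mathcal Y|\le2^{N-u-2}.\tag{8}$$
Since $|\mathcal Y|=(\frac14+o(1))\beta$, we get
$$0.98\cdot2^{N-u}\le\beta\le1.01\cdot2^{N-u}.\tag{9}$$
Thus $u$ is determined by $\beta$, and it is the same for all tight links. By (7), $u=o(N)$.

*Step 3: there are $u$ rows with at least $N/10$ ones each.* Fix a tight link, with its family $\mathcal Y$. Let $U=R(\omega)\cup R(\omega')$, so that $|U|=u+2$.

Suppose that a column has at least two 1s outside $U$. By (3), it belongs to at most $2^{N-u-4}$ members of $\mathcal Y$. By (8), its frequency in $\mathcal Y$ is less than $0.26$. If there are $g$ such columns, then subadditivity and $h(0.26)<5/6$ give
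$$N-u-3\le\log|\mathcal Y|\le N-g/6 .$$
Hence $g\le6(u+3)=o(N)$.

By Step 2, there are $N-o(N)$ columns with exactly $u+1$ ones. Discard those with at least two 1s outside $U$. There remain $N-o(N)$ columns, each with at least $u$ ones in $U$, and hence with at most two zeros in $U$. If three rows of $U$ each had fewer than $N/10$ ones, they would contain at least $2.7N-o(N)$ zeros in these columns. This exceeds $2N$, which is impossible. So $U$ contains a set $K$ of $u$ rows with at least $N/10$ ones each.

*Step 4: the rest of the matrix is a permutation matrix.* The transpose of $M$ has the same $\alpha$ and $\beta$, so Steps 1 to 3 apply to it. It needs no complementation in Step 1, since that alternative would give $\log\beta=o(N)$. By (9), it yields the same $u$. So $M$ also has a set $L$ of $u$ columns with at least $N/10$ ones each.

Each row of $K$ and each column of $L$ belongs to at most $2^{0.9N}$ maximal 0-rectangles. Let $M'$ be obtained by deleting $K$ and $L$. It is square, of size $s=N-u$. A maximal 0-rectangle of $M$ that avoids $K$ and $L$ is also maximal in $M'$. Hence
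$$\beta\le\beta(M')+2u\,2^{0.9N}\le2^s+2u\,2^{0.9N}.\tag{10}$$
By (9) and (10), we have $\beta(M')\ge0.97\cdot2^s$ for large $N$. Lemma 3.3.1 shows that $M'$ is a permutation matrix.

*Step 5: final count.* At most $2^u$ maximal 1-rectangles of $M$ use no row of $M'$, and at most $2^u$ use no column of $M'$. Any other one uses exactly one row of $M'$, because $M'$ is a permutation matrix. It is determined by that row and by a subset of $K$. Therefore $\alpha\le(s+2)2^u$. With (10) and $u=o(N)$, this gives
$$PD\le(\alpha+1)(\beta+1)\le(N-u+2)\,2^N+2^{N-u}+2^{0.9N+o(N)} .$$
If $u\ge1$, the right side is at most $(N+\frac32+o(1))\,2^N$, a contradiction. So $u=0$, and $M$ is a permutation matrix. In particular, no row or column was repeated, and $m$ has one of the two stated structures. ∎

**Remark.** Some lower bound on $N$ is necessary. On four states, the proper focal sets $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$ give $P=D=10$, whereas $(4+2)2^4=96$. We have not made $N_0$ explicit. Theorem 3.1.1, on which the next section relies, holds for all sizes.

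## 4. Consequences for the two decompositions

### 4.1. Size of the smaller decomposition

Focal points contain the support of $w-1$. For almost all masses they are exactly this support, so our lower bounds apply to the decompositions themselves.

**Property 4.1.1** (*Generic necessity of focal points*). *Fix $\mathcal F$. For Lebesgue-almost every mass function with these focal sets, $w\neq1$ on every focal point and $v\ne1$ on every dual focal point.*

**Proof.** We have $w(\Omega)=1/m(\Omega)\ne1$. Let $A\ne\Omega$ be a focal point, and view each $q(B)$ as a linear form in the masses, with coefficients 0 or 1. Since $A$ is the intersection of its focal supersets, every $B\supsetneq A$ has strictly fewer focal supersets. So the factor $q(A)^{-1}$ in (1) is not cancelled by any other factor.

Thus $w(A)$ is a nonconstant rational function of the masses. Its exponents sum to zero, so it is homogeneous of degree zero and remains nonconstant on the simplex. It therefore equals 1 only on a null set. The claim for $v$ follows by duality. ∎

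**Corollary 4.1.1** (*Smaller decomposition*). *Let $m$ have at most $n$ states and at most $k$ proper focal sets, and let $\mu=\min(P(m),D(m))$. One of its two decompositions has at most $\mu$ weights different from 1, and*
$$\mu=O\big(\sqrt N\,2^{N/2}\big),\qquad\qquad \mu=O\big(2^{(n+k)/3}\big).$$
*For $n=k$, there are mass functions whose two decompositions both have a number of weights different from 1 of the order of the first bound. For $N=2\ell$, the same is true of the second bound.*

**Proof.** Theorem 3.1.1 gives $\mu^2\le2^N+43N2^\ell$, hence the first bound. If $N\ge2\ell$, the second bound follows from $\mu\le2^\ell+1$. If $N<2\ell$, it follows from $N\le\frac23(n+k)$ and $\ell\le\frac12(n+k)$. For sharpness, apply Property 4.1.1 to Examples 3.1.2 and 3.1.1 respectively. ∎

### 4.2. Computation of the smaller decomposition

We count arithmetic operations, operations on subsets of $\Omega$, and dictionary accesses. The inversion used below is the elimination scheme of [8] (see also [6]), recalled for completeness. The new ingredient is the bound on $\mu$.

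**Theorem 4.2.1** (*Square-root bound*). *Let $m$ have at most $n$ states and at most $k$ proper focal sets. One of its two decompositions, selected by the algorithm, can be computed exactly in $O(nk\mu)$ operations. In particular, $O(n^{5/2}2^{n/2})$ operations suffice when $k\le n$.*

**Proof.** As in [5], the focal points can be listed by intersecting each point found with every focal set, at a cost of $O(k)$ operations per point. The dual focal points are listed in the same way with unions. Run the two enumerations alternately and stop when one of them ends. This costs $O(k\mu)$. By duality, we may assume that the focal points were completed. Computing $q$ on them costs $O(k\mu)$.

Number the states $1,\dots,n$, and write $[j]=\{1,\dots,j\}$. For $A\in\mathring{\mathcal F}$, let $g_j(A)$ be the product of $w(B)$ over the focal points $B\supseteq A$ such that $B\cap[j]=A\cap[j]$. Then $g_n=w$, and $g_0=1/q$ by (2).

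If $j\in A$, then $g_j(A)=g_{j-1}(A)$. Otherwise, let $A'$ be the intersection of the focal sets containing $A\cup\{j\}$. The focal points counted in $g_{j-1}(A)$ but not in $g_j(A)$ are those that contain $A'$ and agree with $A$ on $[j-1]$. Therefore
$$g_j(A)=\begin{cases}g_{j-1}(A)/g_{j-1}(A')&\text{if }A'\cap[j-1]=A\cap[j-1],\\ g_{j-1}(A)&\text{otherwise.}\end{cases}$$
Each of the $n\mu$ updates costs $O(k)$ operations. Corollary 4.1.1 gives the last claim. ∎

**Remark.** For $k\le n$, Theorem 3.1.1 gives $\mu^2=O(n2^n)$. So even the quadratic recursion of [5], when applied to the smaller of the two families, never exceeds the order of the cost of the FMT.

## 5. Conclusion and perspectives

The opposition between the quasi-Bayesian case and its dual reflects a general law, valid as long as the numbers of states and of proper focal sets are within a factor of two of each other. In that range, the product of the numbers of focal points and dual focal points is at most $2^N+O(\ell\,2^\ell)$. Outside it, both families can be as large as their separate bounds allow, up to one point. For large square instances, the two cases singled out in [5] are exactly the extremal ones. The computational gain applies when either decomposition is acceptable. It does not apply when the fusion rule imposes one of them.

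Two questions remain open. The first is the smallest valid $N_0$ in Theorem 3.3.1, which is at least 5. The second is the coefficient of $2^\ell$ when $N/\ell$ tends to a limit strictly between 1 and 2. Our examples give at least $(1-o(1))\max(\ell,\,2(N-\ell))$ for even $N$, and Theorem 3.2.1 gives at most $(1+o(1))N$. We expect the lower bound to be the true value.
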